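# A sharp threshold between data privacy and data recovery without secret keys in a Gaussian union-of-subspaces model

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation among smart meters may let an operator with many reports recover data that an intruder with few reports cannot. This paper determines when the two can be separated completely, with no secret keys, no communication between users, and no computational assumption. The load profiles lie in a union of subspaces whose bases contain a Gaussian fluctuation, the coefficient vectors have unit norm, and the meters add Gaussian noise. Under one explicit inequality, and for sufficiently long records, the reports of a set of users below a threshold are statistically indistinguishable from coin flips, whatever the underlying load patterns. The reports of a set above a second threshold determine all its quantized readings, provided that the loads are bounded. A converse for arbitrary encoders shows that the inequality cannot be improved. Recovery takes polynomial time, without knowledge of the subspaces, if a number of random time slots polylogarithmic in the record length is disclosed. For Gaussian bases and random coefficients, the two thresholds merge. A group with $(1+\zeta)k$ reports is clustered and recovered, while with $(1-\zeta)k$ reports the error of every estimate tends to at least the prior variance. This holds at every positive noise level and for every sufficiently large $k$.

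**Keywords:** Data privacy, Data recovery, Subspace clustering, Distributed source coding, Smart meter

## 1 Introduction

Fine-grained power readings reveal the behavior of a household [1], yet grid operators need them. Wang, Wang, and Xiong [2] proposed to resolve this conflict through the number of users. Each meter adds noise and quantizes. The operator pools many reports and exploits their union-of-subspaces structure, while an intruder is expected to obtain too few reports to do the same.

Ref. [2] gives no privacy guarantee against an intruder who holds a sizable share of the reports, and noise alone provides little. If $j$ users observe one standard Gaussian load in noise of variance $\sigma^2$, the optimal squared error is $1/(1+j/\sigma^2)$. An intruder with half of the reports then has at most twice the operator's error. The question left open is whether the operator can have the accuracy of the raw readings while an intruder with almost as many reports learns nothing about the load patterns.

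This paper answers the question for the model of Section 2.1, in the regime of long records.

1. **Achievability.** An explicit inequality guarantees both recovery and privacy. The privacy guarantee is worst-case over the load patterns (Theorem 1).
2. **Fundamental limit.** A system of linear inequalities characterizes, up to its boundary, when any method can achieve both goals. It applies to memoryless Gaussian or finite-alphabet data and any family of intruders (Theorem 2).
3. **Sharp threshold.** For random subspaces and coefficients, a vanishing relative change in the number of reports turns trivial estimation into exact clustering and recovery (Theorem 3). The required record length is only polylogarithmic in the total number of users, so the data matrix may have full rank.

We give two encoders. The first discloses nothing but is decoded by exhaustive search. The second is decoded in polynomial time but discloses a vanishing fraction of the time slots, which can reveal the group labels.

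Section 2 formulates the problem and discusses related work. Section 3 states the main results, Section 4 describes the algorithm, and Section 5 concludes. The proofs are in Appendices 1–7.

## 2 Framework of keyless data collection and recovery

### 2.1 Framework and problem formulation

The matrix $L^*\in\mathbb R^{m\times n}$ contains the loads of $n$ users in $m$ time slots. User $i$ belongs to a group $g(i)\in[p]$, and

$$L^*_{\star i}=U_{g(i)}c_i,\qquad U_g\in\mathbb R^{m\times d},\qquad \|c_i\|=1 .$$

The readings are $X=L^*+E^*+N$. Here $E^*$ is a deterministic error matrix, and $N$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$. For privacy we assume

$$U_g=\bar U_g+\eta Z_g , \tag{1}$$

where the load patterns $\bar U_g$ are arbitrary. The entries of the $Z_g$ are i.i.d. standard Gaussian and independent of $N$.

User $i$ sends one report $Y_i$, computed from its own readings and a public random string $\omega$. This string is independent of the data and known to the intruder. The operator and the intruder differ only in which reports they hold.

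For a set $S$ of users, let $S_g$ be its part in group $g$, and let $M_S=\sum_{i\in S}c_ic_i^T$.

**Definition 1** *A set $S$ is $\kappa$-thin if every eigenvalue of every $M_{S_g}$ is at most $\kappa$. It is $\kappa'$-rich if every nonzero eigenvalue of every $M_{S_g}$ is at least $\kappa'$.*

When $d=1$, these conditions count the users in each group.

Logarithms have base two. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $X_S$ for the columns of $X$ in $S$. We put $R(S)=\sum_{i\in S}R_i$ for a vector $R$, and $f(i|S)=f(S\cup\{i\})-f(S)$ for a set function $f$. The letters $C$ and $c$ denote positive absolute constants. Running times count operations on real numbers.

### 2.2 Related work

Luh and Kundur [3, 4] studied keyless sensors with an eavesdropper on a subset of the links, and ref. [5] treats a related model. These works measure equivocation about the entire source, for which perfect secrecy over noiseless links is incompatible with recovery. Our reports also depend on the entire source, including $Z_g$ and $N$. What they hide is the pattern $\bar U_g$.

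Hiding a secret behind the remaining randomness of a source is the principle of secure function computation [6] and entropic security [7]. There, as in secret sharing from correlated sources [8], the legitimate receivers hold correlated data of their own. Our operator holds none. The threshold encoding of [9] requires identical values and a computational assumption.

Our first encoder is classical random binning. Its decodability [10, 11] and the uniformity of its output [12] are established by standard methods. Our second encoder uses the polar transform [13], which attains the corner points of the Slepian–Wolf region with polynomial complexity [14]. Staggering codewords across two users appears in [15, 16], and staggering polar blocks under an erasure code is due to [17]. Our scheduling rule is an ascending auction in the spirit of [18].

The contributions here are the feasibility condition with its converse, the sharp threshold, and a decoder for an unknown data matrix whose disclosure is confined to a few time slots.

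### 2.3 Data privacy in the proposed framework

**Definition 2** *A set $K$ of users is $\epsilon$-hidden if replacing $Y_K$ by independent uniform bits changes the law of $(\omega,Y_K)$ by at most $\epsilon$ in total variation.*

*It is $\epsilon$-hidden outside $m_0$ slots if each report consists of a head and a body, and the same bound holds when only the bodies are replaced. The heads may depend only on $\omega$ and on the readings in a common, uniformly random set of at most $m_0$ slots specified by $\omega$.*

Suppose that the first property holds for two choices of the patterns, coefficients, or labels. Then no test distinguishes them with advantage above $2\epsilon$. Under the second property, two patterns that differ in $j$ slots are distinguished with advantage at most $2\epsilon+jm_0/m$.

## 3 Results: theoretical

### 3.1 Data recovery and privacy guarantee

Define

$$\varphi(P,\kappa)=\frac1{2\kappa}\log\Big(1+\frac{P\kappa}{\sigma^2}\Big).$$

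**Theorem 1** *Let $P,\eta,\alpha>0$, $\kappa,\kappa'\ge1$, and $\delta,\epsilon\in(0,1/2)$, and suppose that*

$$\varphi(P,\kappa')+4\delta\le\varphi(\eta^2,\kappa). \tag{2}$$

*Let $q\ge d\kappa$ be an integer. There is a number $m_0$, bounded by a fixed polynomial in $q$, $1/\delta$, $(\alpha+\eta)/\sigma$, and $\log(mn/\epsilon)$, such that the following holds if $m\ge m_0$. There are a direct encoder and a staggered encoder, depending only on the scalar parameters, with these properties.*

*(a) Recovery. Let $V$ be $\kappa'$-rich with $|V|\le q$. Fix any data with*

$$\|U_g\|^2\le Pm\ \text{ for all } g,\qquad \|L^*+E^*\|_\infty\le\alpha,\qquad \|E^*_V\|\le\delta\sigma\sqrt m/20 .$$

*For either encoder, a decoder given $(\omega,Y_V)$ finds every entry of $X_V$ to within $\delta\sigma$, with probability at least $1-\epsilon$. It does not know the groups, bases, or coefficients. For the staggered encoder, encoding and decoding take $m\cdot m_0^{O(1)}$ operations.*

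*(b) Privacy. Let $K$ be $\kappa$-thin, and assume (1) with arbitrary $\bar U_g$ and $E^*$. Then $K$ is $\epsilon$-hidden under the direct encoder, and $\epsilon$-hidden outside $m_0$ slots under the staggered encoder.*

The theorem has three consequences.

(1) *Privacy does not require large noise.* The operator obtains the quantized readings exactly, and $\sigma$ may be small. For example, take $d=1$, $P=1$, $\eta=0.1$, and $\sigma=10^{-3}$. For long records, 100 reports of a group are hidden and 140 are recovered.

(2) *Any fluctuation suffices.* For every $\eta>0$ and $\kappa$, condition (2) holds for large $\kappa'$ and small $\delta$. For fixed $P$, $\eta$, and $\kappa'>\kappa$, it holds for small $\sigma$.

(3) *The disclosure vanishes.* With the other parameters fixed, $m_0$ is polylogarithmic in $m$.

### 3.2 Fundamental limit of any method

Fix $n$ and let $m\to\infty$. Let $\Theta$ be the secret, and let the rows $(\theta,\ell,x)$ of $(\Theta,L^*,X)$ be i.i.d. We consider two cases.

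- **Gaussian.** We have $\ell=\theta+z$, where $\theta$ and $z$ are independent centered Gaussian vectors with arbitrary covariances, and $X=L^*+N$. A method is *accurate* if its mean squared error per row of $L^*$ exceeds that of $\mathbb E[L^*|X]$ by $o(1)$.
- **Finite.** All variables have finite alphabets, and $\ell=x$. A method is *accurate* if it recovers $X$ with probability tending to one.

The operator holds all $n$ reports. The encoders may know the joint law and use private randomness. Let $\mathcal K$ be a family of sets of users that is closed under taking subsets. A method is *private* if $I(\Theta;Y_K|\omega)=o(m)$ for every $K\in\mathcal K$. Put

$$F(S)=I(\ell;x_S),\qquad G(S)=I(\ell;x_S|\theta).$$

**Theorem 2** *If an accurate and private method exists, then some $r\in\mathbb R^n$ satisfies*

$$r(S)\ge F([n])-F([n]\setminus S)\quad(S\subseteq[n]),\qquad r(K)\le G(K)\quad(K\in\mathcal K). \tag{3}$$

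*Conversely, such a method exists if some $r$ satisfies (3) strictly for all nonempty $S$ and $K$.*

**Corollary 1** *Let $\kappa<\kappa'$ be positive integers, and let the coefficient vectors of each group form $\kappa'$ orthonormal bases of $\mathbb R^d$. Assume (1), with $E^*=0$ and i.i.d. $\mathcal N(0,P-\eta^2)$ entries in the $\bar U_g$. If an accurate method keeps the patterns private from all $\kappa$-thin sets, then $\varphi(P,\kappa')\le\varphi(\eta^2,\kappa)$.*

Here $[n]$ is $\kappa'$-rich and $\|U_g\|^2/m\to P$. Thus (2) is optimal apart from the margin $\delta$, even if $o(m)$ bits may leak and computation is unlimited.

### 3.3 Clustering guarantee and the sharp threshold

**Theorem 3** *Let the $U_g$ have i.i.d. standard Gaussian entries and the $c_i$ be uniform on the unit sphere, all independent. Let $E^*=0$, and fix arbitrary labels $g(i)$. Let $\zeta,\epsilon\in(0,1/2)$ and*

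$$k\ge C\zeta^{-2}d\log(nd/\epsilon).$$

*There is a number $m_0$, polynomial in $k$, $\sigma$, $1/\sigma$, and $\log(mn/\epsilon)$, such that for $m\ge m_0$ one staggered encoder has the following properties for each fixed set $S$ of users.*

*(a) With probability at least $1-\epsilon$, a polynomial-time algorithm given $(\omega,Y_S)$ identifies exactly every $S_g$ with $|S_g|\ge(1+\zeta)k$, and finds all its readings to within $\sigma/k^2$.*

*(b) If $|S_g|\le(1-\zeta)k$, then for every user $i$ in group $g$ and every slot $t$, every estimator based on $(\omega,Y_S)$ satisfies*

$$\mathbb E(\hat L_{t,i}-L^*_{t,i})^2\ge1-C(k+\sigma^2)^2\sqrt{\epsilon+m_0/m}\,.$$

*This holds even if the estimator knows all labels and coefficients.*

The estimate zero has error one. For small $\epsilon$ and long records, the reports in (b) are therefore useless for estimating the loads.

## 4 Staggered hashing algorithm for data recovery

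Let $\lfloor a\rceil=\lfloor a+1/2\rfloor$. Given a step $\Delta$, let $Q$ be $\lfloor X/\Delta\rceil$ reduced modulo $2^w$ into $\mathcal A=\{-2^{w-1},\dots,2^{w-1}-1\}$. User $i$ has a rate $R_i\in[0,w]$. Define

$$\Gamma=\frac{Q^TQ}m+\frac I{12},\qquad f(S)=\frac12\log\det(2\pi e\,\Gamma_{S,S}). \tag{4}$$

The function $f$ is the differential entropy of a Gaussian vector, so it is submodular. The conditional variances lie in $[1/12,\,4^{w-1}+1/12]$, so $0\le f(i|S)\le3w$.

The **direct encoder** multiplies the $mw$ bits of $Q_{\star i}$ by a uniformly random binary matrix with $\lfloor R_im\rfloor$ rows. The product, taken over $\mathbb F_2$, is called a hash. All hash matrices are independent and public. The decoder returns a matrix that has the received hashes and minimizes $f(V)$.

The **staggered encoder** uses large absolute constants $C_1,C_2$ and the parameters

$$\gamma=\frac{\delta}{C_1w},\qquad \vartheta=\frac{\epsilon}{100qwm},\qquad B=\frac q\gamma\log\frac1\vartheta,\qquad D=\lceil B^4\rceil .$$

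Let $b$ be the least power of two above $B^{C_2}$, and put

$$J=wb,\qquad\Lambda=qJD,\qquad m_1=\lceil(2^wbB)^6\rceil,\qquad T=\Big\lfloor\frac{m-2m_1}{Db}\Big\rfloor,$$

$$T_0=\lceil18qw\Lambda^2/\delta\rceil,\qquad m_0=(2m_1+DJb)^2+(2T_0+1)Db. \tag{5}$$

The public string contains one uniform permutation of the slots. It also contains independent uniform delays $\xi_{i,s}\in\{0,\dots,D-1\}$ for $s\in[D]$. We call $s$ a lane.

**Subroutine 1** Encoding at user $i$

1. Permute the slots. Send the first $m-TDb$ readings as a *pilot*. Cut the rest into blocks $(\nu,s)\in[T]\times[D]$ of $b$ readings each.
2. In each block, apply the polar transform to each of the $w$ bit planes. List the resulting $J$ bits plane by plane, in successive cancellation order.
3. Put bit $j$ of block $(\nu,s)$ in position $(s,j)$ of packet $\tau=\nu+qJ\xi_{i,s}+j$. Fill unused positions with zeros.
4. For each $\tau\in[T+\Lambda]$, send a hash of packet $\tau$ of length $\lfloor R_iDb\rfloor$.

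The bits of a packet come from distinct blocks. The head consists of the pilot and the hashes with $\tau\le T_0$ or $\tau>T+\Lambda-T_0$. It depends on at most $m_0$ slots.

To decode $V$, number its users $1,\dots,|V|$ and choose integer *lags* $\lambda_i$. The priority of user $i$ in lane $s$ is

$$\operatorname{pr}(i,s)=q(\lambda_i+\xi_{i,s})+i.$$

Let $A_{i,s}$ be the set of users with smaller priority. The *load* of user $i$ under a set function $f$ is $D^{-1}\sum_sf(i|A_{i,s})$.

Packet $\tau$ of user $i$ is processed at time $\tau+J(q\lambda_i+i)$. Hence bit $j$ of user $i$ in block $(\nu,s)$ is processed at time $\nu+J\operatorname{pr}(i,s)+j$. These times are distinct within a block, which gives the following property.

**(O)** The earlier bits of that block are exactly all bits of the users in $A_{i,s}$ and the first $j-1$ bits of user $i$.

**Subroutine 2** Decoding of a set $V$

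1. Compute $\hat\Gamma$ and $\hat f$ as in (4) from the first $m_1$ pilot rows.
2. Start from $\lambda=0$. While some user $i$ has $\hat f$-load above $R_i-\delta+\gamma+3w\gamma$, increase $\lambda_i$ by one. Abort after $q^2D$ steps.
3. For each $i$ and $A=A_{i,s}$, minimize $v^T\hat\Gamma v$ over vectors supported on $A\cup\{i\}$ with $v_i=1$. For a row $x$, let $\pi(x_A)$ be $x_i-v^Tx$, clipped to $[-2^{w-1},2^{w-1}]$ and rounded to a multiple of $\gamma$.
4. Form the empirical law of $(x_i,\pi)$ on the next $m_1$ pilot rows. Mix in the uniform law with weight $\gamma/b$, and call the result $\hat\mu$.
5. Process the packets in order of time. For each bit, compute its posterior under $\hat\mu^{\otimes b}$, given the values of $\pi$ in its block and the user's earlier bits in that block. If one value has posterior at most $\vartheta$, guess the other. Otherwise declare an erasure. Find the erased bits from the hash by Gaussian elimination.

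**Theorem 4** *Let $\delta,\epsilon\in(0,1/2)$ and $m\ge m_0$, with $m_0$ as in (5).*

*(a) Fix $Q$ and $V$ with $|V|\le q$. If $f(V)-f(V\setminus S)\le R(S)-\delta|S|$ for all $S\subseteq V$, then either decoder returns $Q_V$ with probability at least $1-\epsilon$. Subroutines 1 and 2 take $m\cdot m_0^{O(1)}$ operations.*

*(b) Let $Q$ have independent rows, and let $|K|\le q$. If $H(Q_S)\ge m(R(S)+\delta|S|)$ for all $S\subseteq K$, then $K$ is $\epsilon$-hidden under the direct encoder, and $\epsilon$-hidden outside $m_0$ slots under the staggered encoder.*

## 5 Conclusion and discussions

A fluctuation shared by a group can play the role of a secret key. For long memoryless records, (3) describes when it gives privacy at no cost in accuracy. For random subspaces, the transition occurs within a vanishing fraction of the number of reports.

The results have several limitations. The polynomial $m_0$ has a high degree, and no practical performance is claimed. The rate must be tuned to the noise level, and the fluctuation is assumed independent over time. Nothing is hidden from a party above the threshold, including the operator. Polynomial-time recovery of unknown subspaces with no disclosed slots remains open.

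## Appendix 1

### Supporting lemmas for Theorem 1

For a set $S$ within one group, put $F_P(S)=\frac12\log\det(I+PM_S/\sigma^2)$.

**Lemma 1** *Let $S\subseteq V$ lie in one group. If $V$ is $\kappa$-thin, then $F_P(S)\ge|S|\varphi(P,\kappa)$. If $V$ is $\kappa'$-rich, then $F_P(V)-F_P(V\setminus S)\le|S|\varphi(P,\kappa')$.*

*Proof* Differentiating the log determinant gives

$$F_P(S)=\sum_{i\in S}\frac{\log e}2\int_0^1P\,c_i^T(\sigma^2I+tPM_S)^{-1}c_i\,dt .$$

Let $a_i$ be the $i$th summand when $S=V$. Since $M_S\preceq M_V$, we have $F_P(S)\ge a(S)$, with equality for $S=V$. Hence $F_P(V)-F_P(V\setminus S)\le a(S)$.

The unit vector $c_i$ lies in the range of $M_V$. Thus $a_i$ is a weighted average of $\varphi(P,\lambda)$ over the nonzero eigenvalues $\lambda$ of $M_V$. Both claims follow because $\varphi(P,\cdot)$ is decreasing. □

**Lemma 2** *Let $x$ be Gaussian with any mean $\mu$ and nonsingular covariance $\Sigma$, and let $y$ be its quantization. If $a=\max_i(2\sqrt{\Sigma_{ii}}/\Delta+1)2^{-w}\le1/2$, then*

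$$H(y_S)\ge\tfrac12\log\det(2\pi e\,\Sigma_{S,S}/\Delta^2)-C\sqrt a\,|S| .$$

*Proof* A law on a unit cube has nonpositive differential entropy, so $H(\lfloor x_S/\Delta\rceil)\ge h(x_S/\Delta)$. Put $z_i=\big\lfloor2^{-w}(\lfloor x_i/\Delta\rceil-\mu_i/\Delta)\big\rceil$. Then $(y_i,z_i)$ determines $\lfloor x_i/\Delta\rceil$, and $\mathbb E|z_i|\le a$. Comparison with the law proportional to $a^{|z|}$ on the integers gives

$$H(z_i)\le\log\frac{1+a}{1-a}+a\log\frac1a\le C\sqrt a .$$

Subtracting these entropies proves the claim. □

## Appendix 2

### Proof of Theorem 1

*Proof* Set

$$\Delta=\frac{\delta\sigma}{20\sqrt q},\qquad R_0=\frac12\log\frac{2\pi e\sigma^2}{\Delta^2},\qquad R_i=R_0+\varphi(\eta^2,\kappa)-2\delta .$$

Let $2^w$ be the least power of two above $C\delta^{-2}(\alpha+\eta+\sigma\log(mn/\epsilon))/\Delta$. We use Theorem 4 with error $\epsilon/(2n)$, so $m_0$ has the stated size. Within a group, let $\Sigma^P$ be the matrix with entries $P\langle c_i,c_j\rangle+\sigma^2\mathbf 1_{[i=j]}$. Then

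$$\tfrac12\log\det(2\pi e\,\Sigma^P_{S,S}/\Delta^2)=|S|R_0+F_P(S). \tag{6}$$

*Privacy.* Taking traces gives $|K_g|\le d\kappa\le q$. The rows of $X_{K_g}$ are independent Gaussians with covariance $\Sigma^{\eta^2}$. Lemmas 1 and 2 and (6) give

$$H(Q_S)/m\ge|S|\big(R_0+\varphi(\eta^2,\kappa)-\delta\big)=R(S)+\delta|S|\qquad(S\subseteq K_g).$$

Applied to a single user, this also shows that $R_i\le w$. Theorem 4(b) now applies to each $K_g$. Given the permutation, different groups have independent readings, delays, and hash matrices. The total variation errors therefore add, and their sum is at most $\epsilon$.

*Recovery.* Put $\beta=\delta/20$, and let $\Pi$ project onto the column space of $L^*_V$. A standard Gaussian $a\times a'$ matrix has norm at most $\sqrt a+\sqrt{a'}+t$, except with probability $e^{-t^2/2}$ [19]. Thus, with probability at least $1-\epsilon/2$,

$$\|N_V\|\le(1+\beta)\sigma\sqrt m,\qquad\|\Pi N_V\|\le\beta\sigma\sqrt m,$$

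and no reading is changed by the reduction modulo $2^w$.

For $v$ supported on $V_g$, expanding the square gives

$$\|(L^*+N)v\|^2\le(1+4\beta)m\,v^T\Sigma^Pv .$$

The errors $E^*_V$ and the rounding errors have total spectral norm at most $2\beta\sigma\sqrt m$. Hence

$$\Delta^2\Gamma_{V_g,V_g}\preceq\big((1+4\beta)^2+\beta^2\big)\Sigma^P\preceq(1+\delta)\Sigma^P .$$

Conditional covariances are monotone in the joint covariance. Submodularity, (6), Lemma 1, and (2) now give

$$f(V)-f(V\setminus S)\le\sum_g\big(f(V_g)-f(V_g\setminus S_g)\big)\le|S|\big(R_0+\varphi(P,\kappa')+\delta\big)\le R(S)-\delta|S| .$$

Theorem 4(a) recovers $Q_V$, and $\Delta Q_V$ is entrywise within $\Delta/2$ of $X_V$. □

## Appendix 3

### Proof of Theorem 2 and Corollary 1

*Proof of necessity* Put $\phi(S)=I(L^*;Y_S|\omega)/m$. Data processing gives $\phi(S)\le F(S)$.

We first show that accuracy implies $\phi([n])\to F([n])$. In the finite case, this is Fano's inequality. In the Gaussian case, write $\ell=Au$, with $A$ injective and $u$ standard Gaussian. Let $\Sigma_Y$ and $\Sigma_X$ be the error covariances of the conditional means of $u$ given $(\omega,Y)$ and given $X$, averaged over rows. Then $\Sigma_Y\succeq\Sigma_X\succ0$. Accuracy gives $\operatorname{tr}\big(A(\Sigma_Y-\Sigma_X)A^T\big)\to0$, so $\Sigma_Y\to\Sigma_X$. The Gaussian maximum entropy bound yields

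$$F([n])-\phi([n])\le\tfrac12\log(\det\Sigma_Y/\det\Sigma_X)\to0 .$$

The reports are independent given $(L^*,\omega)$. For $i\notin S$, it follows that

$$m\,\phi(i|S)=I(L^*;Y_i|\omega)-I(Y_S;Y_i|\omega).$$

This is nonincreasing in $S$, so $\phi$ is submodular. Put $r_i=\phi([i])-\phi([i-1])$. Then $r(S)\le\phi(S)$, with equality for $S=[n]$. Therefore

$$r(S)\ge\phi([n])-\phi([n]\setminus S)\ge F([n])-F([n]\setminus S)-o(1).$$

For $K\in\mathcal K$, privacy and data processing give

$$m\,r(K)\le m\,\phi(K)\le I(\Theta;Y_K|\omega)+I(L^*;Y_K|\Theta,\omega)\le o(m)+mG(K).$$

The vectors $r$ are bounded, and any limit point satisfies (3).

*Proof of sufficiency* Use the direct encoder with $q=n$, $\epsilon=1/m$, and a small fixed $\delta$. Strictness implies $r_i>0$.

In the finite case, take $R_i=r_i$ and a large fixed $w$. The Slepian–Wolf theorem for random linear maps [10, 11] gives recovery, since $R(S)>H(x_S|x_{[n]\setminus S})$ for all nonempty $S$. By the law of large numbers, the hypothesis of Theorem 4(b) holds conditionally on $\Theta$, with probability tending to one.

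In the Gaussian case, take $\Delta=1/\log m$, $w=\lceil2\log\log m\rceil$, and $R_i=\frac12\log(2\pi e\sigma^2/\Delta^2)+r_i$. Except with probability $O(1/m)$, no reading overflows and $\Delta^2\Gamma$ lies in any fixed neighborhood of the covariance of $x$. Theorem 4(a) then recovers $Q$. Apply the optimal linear estimator of $L^*$ to the decoded matrix multiplied by $\Delta$. Its entries are always $O(\log m)$, so its excess error tends to zero. Lemma 2 verifies the hypothesis of Theorem 4(b) for every value of $\Theta$.

In both cases, $Y_K$ has at most $mnw$ bits. Given $(\Theta,\omega)$, it is on average within total variation $o(1/w)$ of uniform. Continuity of entropy gives $I(\Theta;Y_K|\omega)=o(m)$. □

*Proof of Corollary 1* We have $F([n])=n\varphi(P,\kappa')$. Form $K$ by choosing $\kappa$ of the bases uniformly at random in each group. This set is $\kappa$-thin, and $G(K)=|K|\varphi(\eta^2,\kappa)$. Every user is equally likely to lie in $K$, so (3) gives

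$$\varphi(P,\kappa')\le r([n])/n=\mathbb E\,r(K)/|K|\le\varphi(\eta^2,\kappa).\qquad\square$$

## Appendix 4

### Proof of Theorem 3

*Proof* Set

$$\kappa=(1-\zeta/2)\frac kd,\qquad\kappa'=(1+\zeta/2)\frac kd,\qquad\delta=\frac1{32(\sigma^2+2k)^2}.$$

Since $\varphi(1,\kappa)=\frac{\log e}2\int_0^1(\sigma^2+t\kappa)^{-1}dt$ and $\kappa'-\kappa\ge1$,

$$\varphi(1,\kappa)-\varphi(1,\kappa')\ge\frac{\kappa'-\kappa}{4(\sigma^2+\kappa')^2}\ge8\delta .$$

Changing the first argument from $1$ to $1\pm\delta$ changes $\varphi$ by at most $\delta$. Thus (2) holds with $P=1+\delta$ and $\eta^2=1-\delta$. Put $k'=\lceil(1+\zeta)k\rceil$. Apply Theorem 1 with $q=2k'$, $\alpha=C\sqrt{\log(mn/\epsilon)}$, and error $\epsilon/(10n)$. Discarding empty groups, its bounds on $U_g$ and $L^*$ hold except with probability $\epsilon/10$.

We use the matrix Chernoff inequality [20]. For $0<t<1$, a sum of $j$ matrices $c_ic_i^T$ has all its eigenvalues in $[(1-t)j/d,(1+t)j/d]$, except with probability $2de^{-t^2j/(3d)}$. Take $t=\zeta/3$. A fixed set of at least $k'$ users of one group is then $\kappa'$-rich, except with probability $\epsilon/(10n)$. A fixed set of at most $(1-\zeta)k$ users is $\kappa$-thin with the same guarantee, as one sees by padding it with independent vectors.

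*(a)* For $i\ne j$, the covariance of the readings is $\langle c_i,c_j\rangle$ within a group and zero across groups. By Bernstein's inequality and the choices of $m_1$ and $\Delta$, the pilot estimates all these covariances to within $1/(10\sqrt d)$, except with probability $\epsilon/10$. Join two users if their estimate exceeds $1/(8\sqrt d)$ in absolute value. No edge then joins different groups.

For a fixed unit vector $v$, we have $\mathbb P\big(|\langle v,c_j\rangle|<1/(4\sqrt d)\big)\le1/4$. So each third user of a group has absolute inner product at least $1/(4\sqrt d)$ with both of two given users, independently, with probability at least $1/2$. Except with probability $n^22^{2-k}$, every $S_g$ of size at least $k'$ is therefore a connected component.

Split each such component, in index order, into batches of size between $k'$ and $2k'$. These batches depend only on $S$ and the labels. Theorem 1(a) and a union bound finish the proof.

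*(b)* Condition on coefficients for which $S_g$ is $\kappa$-thin. The other groups are independent of group $g$ given $\omega$, so it suffices to consider $W=(\omega,Y_{S_g})$.

Write $U_g=\sqrt\delta Z'+\eta Z_g$ with independent standard Gaussian matrices, and put $z=(Z'c_i)_t$ and $e=\mathbb E[z|W]$. The view $W$ depends on $Z'$ only through $U_g$, and $\mathbb E[Z'|U_g]=\sqrt\delta\,U_g$. Hence $e=\sqrt\delta\,\mathbb E[L^*_{t,i}|W]$.

Theorem 1(b) applies for every value of $Z'$. The heads are independent of $z$ unless slot $t$ is disclosed. Thus the joint law of $(z,W)$ is within total variation $\epsilon'=2\epsilon+m_0/m$ of the product of its marginals.

The variable $ze$ has mean $\mathbb Ee^2$ under the joint law and mean zero under the product. Its second moments are at most $3$ and $1$, respectively. Cauchy–Schwarz gives $\mathbb Ee^2\le\sqrt{8\epsilon'}$. The optimal error is $1-\mathbb Ee^2/\delta$, and averaging over the coefficients proves (b). □

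## Appendix 5

### Supporting lemmas for Theorem 4

Fix a set of at most $q$ users. Call its delays *regular* if, for all $i\ne j$, the difference $\xi_{i,s}-\xi_{j,s}$ takes each value in at most $\sqrt D$ lanes. Each such count is binomial with mean at most one. The delays are therefore irregular with probability at most $4q^2D2^{-\sqrt D}\le\vartheta$.

**Lemma 3** *Let $|V|\le q$ and let the delays be regular. Let $f$ be submodular on $V$, with $f(\emptyset)=0$ and $0\le f(i|S)\le3w$. Let $\rho\in\mathbb R^V$ and $\beta=3w\gamma$.*

*(a) Suppose that $f(V)-f(V\setminus S)\le\rho(S)$ for all $S$. Starting from zero, repeatedly increase by one the lag of a user $i$ whose load exceeds $\rho_i+\beta$. This stops in fewer than $q^2D$ steps.*

*(b) If $f(S)\ge\rho(S)$ for all $S$, then some lags give every user $i$ a load of at least $\rho_i-\beta$.*

*Proof* Increasing $\lambda_i$ by one changes the order of $i$ and $j$ only in lanes where $\xi_{i,s}-\xi_{j,s}$ has one particular value. The load of $i$ therefore drops by at most $3wq/\sqrt D\le\beta$. By submodularity, no other load drops. Hence every user with $\lambda_i>0$ always has load above $\rho_i$.

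Suppose that a lag reaches $qD$. Then two consecutive values in $\{0\}\cup\{\lambda_i\}$ differ by at least $D$. Let $S$ be the set of users above this gap. They come last in every lane, so their loads sum to $f(V)-f(V\setminus S)\le\rho(S)$. They also all have positive lags, which is a contradiction. This proves (a).

For (b), decrease the lag of a user whose load is below $\rho_i-\beta$. Every user with a negative lag then has load below $\rho_i$. If a lag reached $-qD$, a nonempty set $S$ of such users would come first in every lane. Its loads would sum to $f(S)\ge\rho(S)$, again a contradiction. □

The next lemma is a joint form of the leftover hash lemma; compare [12].

**Lemma 4** *Suppose that, given a variable $W$, a collection of bits splits into independent blocks of at most $b_0$ bits. Partition the same bits into packets $v_a$, $a\in\mathcal I$, of at most $b_1$ bits, and hash packet $a$ to $l_a$ bits. Suppose that $0<u\le b_1$ and*

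$$H(v_{\mathcal P}|W)\ge l(\mathcal P)+2u|\mathcal P|\qquad(\mathcal P\subseteq\mathcal I).$$

*Put $y=e^{-u^2/(20b_0b_1)}$ and $z=(1+y)^{|\mathcal I|}-1$. Then, jointly with $W$ and the hash matrices, the hashes are within total variation $z+\sqrt z$ of independent uniform bits.*

*The independence hypothesis is understood as follows: $W$ has one component for each block, and the pairs (block, component) are independent.*

*Proof* The variable $-\log\mathbb P(v_{\mathcal P}|W)$ is a sum of independent nonnegative terms, one for each block. A term involving $j\ge1$ bits exceeds $j+t$ with probability at most $2^{-t}$, so its second moment is at most $10j^2$. The second moments sum to at most $10b_0b_1|\mathcal P|$.

A sum of independent nonnegative variables $\chi_j$ falls $t$ below its mean with probability at most $\exp\big(-t^2/(2\sum_j\mathbb E\chi_j^2)\big)$ [21]. Take $t=u|\mathcal P|$ and sum over nonempty $\mathcal P$. Except with probability $z$,

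$$\mathbb P(v_{\mathcal P}|W)\le2^{-l(\mathcal P)-u|\mathcal P|}\le2^{-l(\mathcal P)}y^{|\mathcal P|}\quad\text{for all nonempty }\mathcal P. \tag{7}$$

Fix $W$. Restrict the law of $v$ to (7), let $M\le1$ be the remaining mass, and let $\mu$ be its image under the hashes. Two inputs that agree exactly on the packets in $\mathcal P$ collide with probability $2^{l(\mathcal P)-l(\mathcal I)}$. By (7),

$$\mathbb E\|\mu\|_2^2\le2^{-l(\mathcal I)}(M^2+z).$$

Cauchy–Schwarz gives $\mathbb E\|\mu-M\cdot\mathrm{Unif}\|_1\le\sqrt z$. Adding the discarded mass and averaging over $W$ proves the lemma. □

**Lemma 5** *Take $b$ independent copies of a pair $(x,e)$, where $x$ is a bit and $e$ has a finite alphabet. Let $u_1,\dots,u_b$ be the polar transform of the bits. For all but $(H(x|e)+Cb^{-c})b$ indices $j$, the optimal guess of $u_j$ from $u_1,\dots,u_{j-1}$ and the copies of $e$ errs with probability at most $2^{-b^{1/12}}$.*

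*Proof* The channel $a\mapsto(a\oplus x,e)$ is symmetric, with capacity $1-H(x|e)$. The guessing errors are those of its synthetic channels, so they are bounded by the Bhattacharyya parameters. Let $\mathcal Z_j$ be the Bhattacharyya process. Each step, with equal probabilities, squares it or at most doubles it. By [22, Theorem 2 and Eq. (34)],

$$\mathbb P(\mathcal Z_j\le2^{-j})\ge1-H(x|e)-C2^{-j/5}.$$

We may assume that $b$ is large. Take $j=\lceil\frac23\log b\rceil$, so that at most $j/2$ steps remain. If $\mathcal Z_j\le2^{-j}$ and $a$ of these steps are squarings, then finally $\log(1/\mathcal Z)\ge2^aj/2$. By Hoeffding's inequality, $a\ge\frac1{12}\log b$ except with probability $Cb^{-c}$. □

We also use the following observation.

**(S)** An event that depends on at most $2m_1+DJb$ fixed positions of the permutation has at most twice the probability it would have if those slots were drawn independently and uniformly.

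Indeed, $m\ge(2m_1+DJb)^2$, so independent draws are distinct with probability at least $1/2$.

## Appendix 6

### Proof of Theorem 4(a)

*Direct encoder.* Consider competitors $Q'$ that differ from $Q_V$ exactly in a nonempty set $S$ of columns and satisfy $f'(V)\le f(V)$. They have at most $(m4^w)^{q|S|}$ possible Gram matrices.

Fix one Gram matrix. Let $x$ be a uniform row of a uniform competitor with that matrix, and let $u$ be independent and uniform on $[-1/2,1/2]^V$. The logarithm of the number of these competitors is at most

$$mH(x_S|x_{V\setminus S})=m\,h\big((x+u)_S\,\big|\,(x+u)_{V\setminus S}\big)\le m\big(f'(V)-f'(V\setminus S)\big).$$

The last step is the Gaussian maximum entropy bound. Since $f'(V\setminus S)=f(V\setminus S)$, the right side is at most $m(R(S)-\delta|S|)$. Each competitor matches the hashes with probability at most $2^{|S|-mR(S)}$. The error probability is at most

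$$\sum_{S\ne\emptyset}\big((m4^w)^q\,2^{1-\delta m}\big)^{|S|}\le\epsilon .$$

*Staggered encoder.* Fix regular delays. It suffices to bound each failure when all earlier bits are supplied correctly. By (S), at the cost of a factor of two, we may treat the rows involved as independent uniform rows $x$ of $Q_V$.

*Step 1: the lags.* Hoeffding's inequality gives $\|\hat\Gamma-\Gamma_{V,V}\|\le\gamma/12$, except with probability $\vartheta$. Both matrices dominate $I/12$, so each is at most $1+\gamma$ times the other. Hence $|\hat f(i|S)-f(i|S)|\le\gamma$. Lemma 3(a), with $\rho_i=R_i-\delta+\gamma$, shows that the decoder finds lags with $\hat f$-loads at most $R_i-\delta+4w\gamma$.

*Step 2: the predictors.* Fix $i$ and $A$, and let $\hat v\ge1/12$ be the minimum in step 3 of Subroutine 2. Then $\hat f(i|A)=\frac12\log(2\pi e\hat v)$, and

$$\mathbb E(v^Tx)^2+1/12\le v^T\Gamma_{V,V}v\le(1+\gamma)\hat v .$$

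Clipping does not increase the prediction error, and rounding adds at most $\gamma/2$. With $u_i$ independent and uniform on $[-1/2,1/2]$, we obtain $\mathbb E(x_i+u_i-\pi)^2\le(1+3\gamma)^2\hat v$. Therefore

$$H(x_i|\pi)=h(x_i+u_i|\pi)\le\hat f(i|A)+5\gamma .$$

Let $\mu$ be the law of $(x_i,\pi)$. Its alphabet has size $a\le2\cdot4^w/\gamma$. By Hoeffding's inequality, except with probability $\vartheta$, all empirical probabilities for all $(i,A)$ are accurate to $\gamma/(ab)$. Then $\hat\mu\ge(1-\gamma/b)\mu$ pointwise. In particular, $\hat\mu$ is a mixture of $\mu$ and another law of weight $\gamma/b\le\gamma^2$. It follows that

$$\mu^{\otimes b}\le(1+2\gamma)\hat\mu^{\otimes b},\qquad H_{\hat\mu}(x_i|\pi)\le\hat f(i|A)+8w\gamma. \tag{8}$$

*Step 3: guesses and erasures.* Condition on a pilot for which Steps 1 and 2 succeed. Under $\hat\mu^{\otimes b}$, a bit is guessed wrongly with probability at most $\vartheta$. By (8), the true probability is at most $2\vartheta$.

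Apply Lemma 5 to each plane under $\hat\mu$, with $\pi$ and the earlier planes as side information. Our choice of $b$ gives $Cb^{-c}\le\gamma$ and $2^{-b^{1/12}}/\vartheta\le\gamma$. By Markov's inequality and the chain rule, the expected number of erasures among the $J$ bits of a block is at most $b(H_{\hat\mu}(x_i|\pi)+2w\gamma)$.

A packet contains at most one bit for each $(s,j)$, and the blocks in a lane have the same law. By (8), its true expected number of erasures is at most

$$(1+2\gamma)\,b\sum_s\big(\hat f(i|A_{i,s})+10w\gamma\big)\le Db(R_i-\delta/2).$$

Its bits lie in independent blocks. By Hoeffding's inequality, the number of erasures exceeds $Db(R_i-\delta/4)$ with probability at most $e^{-\delta^2Db/(8w)}\le\vartheta$.

*Step 4: elimination.* The erased positions are independent of the packet's hash matrix. The corresponding columns are linearly dependent with probability at most $2^{1-\delta Db/4}\le\vartheta$.

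There are at most $qwm$ bits and $2qm$ packets, so the total failure probability is below $\epsilon$. Each posterior is computed by the successive cancellation recursion [13] in $O(b\log b)$ operations. Steps 1–4 of Subroutine 2 and the work on each packet take $m_0^{O(1)}$ operations. This gives the running time. □

## Appendix 7

### Proof of Theorem 4(b)

*Direct encoder.* Apply Lemma 4 with rows as blocks, columns as packets, and trivial $W$. Take $b_0=qw$, $b_1=mw$, and $u=\delta m/2$. Then $y=e^{-\delta^2m/(80qw^2)}\le\vartheta^3$, which proves the claim.

*Staggered encoder.* Call a packet *full* if $\Lambda<\tau\le T$, and a *boundary* packet otherwise. A full packet has no unused positions. The users in $K$ have at most $2q\Lambda$ boundary packets. Their hashes may leak information, and we must show that the leakage does not spread into the bodies.

*Step 1: full packets have surplus entropy.* Fix regular delays. Apply Lemma 3(b) to $S\mapsto H(Q_S)/m$ with $\rho_i=R_i+\delta$. It gives lags with loads at least $R_i+3\delta/4$. Order the packets by the resulting times.

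Let $a$ be a full packet, with content $v_a$ and owner's rate $R_a$. For a fixed permutation, $H(v_a|\text{earlier packets})$ is a sum of $DJ$ conditional bit entropies in $[0,1]$. Each depends only on the slots assigned to one block.

Suppose that these slots are drawn independently, and regard a repeated slot as an independent copy of its row. The terms are then independent. By (O) and the chain rule, their means sum to $Db$ times the owner's load. Hoeffding's inequality and (S) show that, outside a set of permutations of probability at most $4qm\vartheta$,

$$H(v_a|\text{earlier packets})\ge Db(R_a+\delta/2)\quad\text{for every full packet }a. \tag{9}$$

Fix a permutation satisfying (9).

*Step 2: the deficit stays in the heads.* For a set $\mathcal P$ of packets, put

$$\Psi(\mathcal P)=H(v_{\mathcal P})-Db\sum_{a\in\mathcal P}(R_a+\delta/4).$$

Let $\mathcal P^*$ be an inclusion-minimal minimizer of $\Psi$. Call two packets adjacent if they contain bits of a common block. Blocks are independent, so $\Psi$ is additive over connected components. By minimality, each component of $\mathcal P^*$ has $\Psi<0$.

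By (9), a set with $n_f$ full packets and $n_b$ boundary packets satisfies

$$\Psi\ge Db\big(n_f\,\delta/4-(w+1)n_b\big).$$

Each component therefore contains a boundary packet and has at most $18qw\Lambda/\delta$ packets. Adjacent packets have indices differing by less than $\Lambda$. By the choice of $T_0$, every packet of $\mathcal P^*$ belongs to a head.

*Step 3: the other hashes are uniform.* If $\mathcal P$ is disjoint from $\mathcal P^*$, then $\Psi(\mathcal P\cup\mathcal P^*)\ge\Psi(\mathcal P^*)$. This means that

$$H(v_{\mathcal P}|v_{\mathcal P^*})\ge Db\sum_{a\in\mathcal P}(R_a+\delta/4).$$

Apply Lemma 4 to the packets outside $\mathcal P^*$, with $W=v_{\mathcal P^*}$, $b_0=qJ$, $b_1=DJ$, and $u=\delta Db/8$. The bits of $W$ split over the independent blocks, as required. Here $y=e^{-\delta^2D/(1280qw^2)}\le\vartheta^3$.

The pilot is independent of all blocks. Thus the hashes outside $\mathcal P^*$ are within total variation $\epsilon/4$ of uniform, jointly with the hash matrices, the pilot, and the hashes of $\mathcal P^*$.

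This ideal law is unchanged when the bodies are replaced by fresh uniform bits, because the bodies avoid $\mathcal P^*$. The same replacement therefore changes the true law by at most $\epsilon/2$. Adding the probabilities of irregular delays and of a permutation violating (9) completes the proof. □

## References

1. G. W. Hart, Nonintrusive appliance load monitoring. Proc. IEEE **80**(12), 1870–1891 (1992)
2. R. Wang, M. Wang, J. Xiong, Achieve data privacy and clustering accuracy simultaneously through quantized data recovery. EURASIP J. Adv. Signal Process. (2020)
3. W. Luh, D. Kundur, Distributed secret sharing for discrete memoryless networks. IEEE Trans. Inf. Forensics Secur. **3**(3) (2008)
4. W. Luh, *Distributed secrecy for information theoretic sensor network models*. Ph.D. dissertation, Texas A&M University (2008)
5. D. Gündüz, E. Erkip, H. V. Poor, Lossless compression with security constraints. arXiv:0805.2995 (2008)
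6. H. Tyagi, P. Narayan, P. Gupta, When is a function securely computable? IEEE Trans. Inf. Theory **57**(10), 6337–6350 (2011)
7. Y. Dodis, A. Smith, Correcting errors without leaking partial information, in *Proc. ACM STOC* (2005)
8. R. A. Chou, Distributed secret sharing over a public channel from correlated random variables. arXiv:2110.10307 (2021)
9. A. Bittau et al., Prochlo: strong privacy for analytics in the crowd, in *Proc. ACM SOSP* (2017)
10. D. Slepian, J. K. Wolf, Noiseless coding of correlated information sources. IEEE Trans. Inf. Theory **19**(4), 471–480 (1973)
11. I. Csiszár, Linear codes for sources and source networks: error exponents, universal coding. IEEE Trans. Inf. Theory **28**(4), 585–592 (1982)
12. M. H. Yassaee, M. R. Aref, A. Gohari, Achievability proof via output statistics of random binning. IEEE Trans. Inf. Theory **60**(11), 6760–6786 (2014)
13. E. Arıkan, Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. IEEE Trans. Inf. Theory **55**(7), 3051–3073 (2009)
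14. J. Liu, E. Abbe, Polynomial complexity of polar codes for non-binary alphabets, key agreement and Slepian-Wolf coding. arXiv:1405.0776 (2014)
15. A. Yedla, H. D. Pfister, K. R. Narayanan, Code design for the noisy Slepian-Wolf problem. arXiv:1201.0409 (2012)
16. L. Wang, Y.-H. Kim, C.-Y. Chen, H. Park, E. Şaşoğlu, Sliding-window superposition coding: two-user interference channels. arXiv:1701.02345 (2017)
17. S. H. Hassani, R. Urbanke, Universal polar codes, in *Proc. IEEE ISIT* (2014)
18. D. P. Bertsekas, The auction algorithm: a distributed relaxation method for the assignment problem. Ann. Oper. Res. **14**, 105–123 (1988)
19. K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001)
20. J. A. Tropp, User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**(4), 389–434 (2012)
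21. A. Maurer, A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math. **4**(1) (2003)
22. M. Mondelli, S. H. Hassani, R. Urbanke, Unified scaling of polar codes: error exponent, scaling exponent, moderate deviations, and error floors. arXiv:1501.02444 (2015)
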